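# Conjugate Resolvents and the Failure of Kōmura's Theorem in $\ell_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that Kōmura's generation theorem has no counterpart for Bregman resolvents in $\ell_p$, or in any other infinite dimensional $L^p$ space, when $1<p<\infty$, $p\ne2$ and $f=\|\cdot\|^p/p$. There are a maximal monotone mapping $A$ with linear graph, possibly set-valued, and a unit vector in its domain from which $(\nabla f(u))'+Au\ni0$ has exactly one solution in the integrated sense. The norm of this solution jumps from almost one to almost zero. In a second example the jump times are dense. Among the spaces $\ell_r(Z)$, where $1<r<\infty$ and $Z$ is reflexive, smooth and strictly convex, the existence of continuous solutions for $f=\|\cdot\|^r/r$ characterizes the Hilbert spaces. For general Legendre functions, under convexity and smoothness assumptions on the conjugate, we rule out an a priori modulus of continuity whenever the dual space contains the spaces $\ell_q^n$ uniformly for some $q\in(1,\infty)\setminus\{2\}$.

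**2020 Mathematics Subject Classification:** 34G25, 46B07, 46B20, 47H05, 47H20, 47J35.

**Key words and phrases.** Bregman distance, conjugate resolvent, doubly nonlinear equation, exponential formula, Legendre function, monotone mapping, nonlinear semigroup.

## 1 Introduction

Two theorems underlie the theory of maximal monotone mappings in Hilbert space. Minty's theorem says that their resolvents are defined everywhere. Kōmura's theorem [11] says that $u'+Au\ni0$ has a Lipschitz solution starting from each point of $\operatorname{dom}A$. This solution is recovered from the resolvents by the exponential formula [6, 8].

The first theorem has a Bregman counterpart in reflexive Banach spaces. Following the work on Bregman resolvents in [3, 4], Martín-Márquez, Reich and Sabach [15] introduced the conjugate resolvent $\operatorname{CRes}^f_A=(I+A\circ\nabla f^*)^{-1}$. They identified the conjugate resolvents of monotone mappings with the right Bregman firmly nonexpansive operators, and expressed Minty's theorem in these terms [15, Theorems 5.6 and 5.7]. The operator $\operatorname{CRes}^f_{hA}$ performs one implicit Euler step for the problem

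$$\frac{d}{dt}\nabla f(u)+Au\ni0,\qquad u(0)=u_0. \tag{1}$$

A counterpart of the second theorem would therefore provide a continuous solution of (1), preferably given by

$$u(t)=\lim_{n\to\infty}\nabla f^*\Big(\big(\operatorname{CRes}^f_{(t/n)A}\big)^n\nabla f(u_0)\Big). \tag{2}$$

Problem (1) is a doubly nonlinear evolution equation. The existence theorems of [1, 5, 9, 10] use compactness, and examples of nonuniqueness appear in [9]. When $A$ is a subdifferential, the decrease of its potential controls the Bregman distance between nearby points of a trajectory (see [2, Theorem 2.4]), which excludes jumps if $f$ is uniformly convex on bounded sets. When $A=d/dx$ on $L^p(\mathbb R)$, $1<p<2$, and $f=\|\cdot\|^p/p$, problem (1) is a scalar conservation law. Shocks then destroy strong solutions, but the entropy solutions with bounded integrable data remain continuous in time [7].

We prove that continuity itself can fail (Theorem 6.1). For $f=\|\cdot\|^p/p$ and $p\neq2$, this happens in every infinite dimensional $L^p$ space, with $u_0\in\operatorname{dom}A$ and with a mapping $A$ whose graph is a linear subspace. In particular, it happens in $\ell_p$, where $\nabla f$ is weakly sequentially continuous. The solution is unique, so no other choice of trajectory avoids the jump. The same occurs for $f=\|\cdot\|^2/2$ in $\ell_2(Z)$ whenever $Z$ is reflexive, smooth and strictly convex, but not a Hilbert space. We know of no earlier example of this kind.

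The mapping $A$ describes a chain of finite dimensional systems through which a signal passes. Outside Hilbert space, one signal can alter the speed at which another travels. We use this to move almost all the energy of a pulse into a much shorter pulse, and we repeat the operation infinitely often in finite time. The series connection of conservative systems is taken from Livšic's theory [12], and the transfer of energy is a form of parametric amplification [14]. The idea of assembling a singularity from simple circuit elements owes much to Tao's work [20] on a different equation.

Section 2 contains the notion of solution and the geometric facts we need. Section 3 associates a maximal monotone mapping with a chain of systems. Sections 4 and 5 treat delay lines and the compression of pulses. Section 6 contains the main theorem, a characterization of Hilbert spaces among Lebesgue–Bochner spaces (Corollary 6.2), and a weaker conclusion for general Legendre functions (Theorem 6.5).

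## 2 Preliminaries

All Banach spaces are real and reflexive. Until Subsection 6.2 they are also smooth and strictly convex, and $f=\|\cdot\|^r/r$, where $1<r<\infty$. We put $q=r/(r-1)$, so that $f^*=\|\cdot\|_*^q/q$. Euclidean norms are denoted by $|\cdot|$.

### 2.1 Resolvents and solutions

For a maximal monotone $A:X\to2^{X^*}$, write $\operatorname{Res}_A=(\nabla f+A)^{-1}\circ\nabla f$. By [15, Lemma 5.4], the $n$-th term in (2) equals $(\operatorname{Res}_{(t/n)A})^nu_0$. We call $A$ *linear* if its graph is a linear subspace of $X\times X^*$.

**Definition 2.1** (Solution). Let $A$ be linear and maximal monotone. A *solution* of (1) on $[0,T]$ is a bounded, strongly measurable function $u:[0,T]\to\overline{\operatorname{dom}A}$ such that

$$\nabla f(u_0)-\nabla f(u(t))\in A\Big(\int_0^tu(s)\,ds\Big)\qquad\forall t\in[0,T]. \tag{3}$$

The graph of $A$ is a closed subspace, so integration shows that every strong solution is a solution in this sense.

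### 2.2 Subspaces and quotients

A space $X_0$ is a *subquotient* of $X$ if there are a closed subspace $X_1\subset X$ and a linear map $Q:X_1\to X_0$ which maps the closed unit ball onto the closed unit ball. This relation is transitive and passes to $\ell_r$-sums. Let $\Theta x$ be the element of least norm in $Q^{-1}x$. Then $\|\Theta x\|=\|x\|$, and $\Theta$ is norm-to-weak continuous.

**Lemma 2.2** (Lifting). *Let $A_0$ be linear and maximal monotone on $X_0$. Then*

$$Au:=\{\xi\in X^*:\ \xi|_{X_1}\in Q^*A_0Qu\},\qquad u\in X_1,$$

*defines a linear maximal monotone mapping on $X$. It satisfies $\Theta(\operatorname{dom}A_0)\subset\operatorname{dom}A$ and $\operatorname{Res}_{hA}\Theta=\Theta\operatorname{Res}_{hA_0}$. Its solutions starting at $\Theta x_0$ are precisely the functions $\Theta\circ x$, where $x$ is a solution for $A_0$ starting at $x_0$.*

*Proof.* Monotonicity and the assertion about domains are clear. Let $(v,\zeta)$ be monotonically related to the graph of $A$. This graph contains $\ker Q\times X_1^\perp$, so $v\in X_1$ and $\zeta|_{X_1}=Q^*\eta$ for some $\eta$. The pair $(Qv,\eta)$ is monotonically related to the graph of $A_0$, and hence $\zeta\in Av$.

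For $u\in X_1$, the functional $\nabla f(u)$ vanishes on $\ker Q$ exactly when $u=\Theta Qu$. In that case $\nabla f(u)|_{X_1}=Q^*\nabla f(Qu)$. Both (3) and the resolvent equation preserve this property, and therefore reduce to the corresponding equations in $X_0$. Finally, $\Theta$ preserves strong measurability by Pettis' theorem. $\square$

### 2.3 A rotation invariant model

Fix a space $Z\ne\{0\}$ such that $\ell_r(Z)$ is not a Hilbert space. This assumption is used only through the following lemma.

**Lemma 2.3** (The model function). *There is a function $\Phi:[0,\infty)^2\to[0,\infty)$, homogeneous of degree $q/2$ and smooth off the origin, where $\mu_i:=2\partial_i\Phi>0$, with the following properties.*

(i) *There are $K,\Lambda>1$ and a sign $\pm$ such that $(\mu_2(\rho')/\mu_2(\rho))^{\pm1}\ge\Lambda$ whenever $\rho,\rho'\in(0,\infty)^2$ satisfy*

$$K\rho_1\le\rho_2\quad\text{and}\quad K\max\{\rho_2,\rho_2'\}\le\rho_1'.$$

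(ii) *On each $\mathbb R^{n_1}\times\mathbb R^{n_2}$, the function $F(y_1,y_2)=\Phi(|y_1|^2,|y_2|^2)$ is strictly convex. It is a pointwise limit of functions $F_j=\|\cdot\|^q_{E_j^*}/q$, where $E_j$ is a subquotient of some $\ell_r^N(Z)$ and $\nabla F_j$ is locally Lipschitz off the origin.*

*Proof.* Suppose first that $r\ne2$, and take $\Phi(\rho)=(\rho_1+\rho_2)^{q/2}/q$. Then $\mu_i=(\rho_1+\rho_2)^{q/2-1}$, and (i) holds with $K=4$ and $\Lambda=2^{|q/2-1|}$.

For $s>2$, the function $|x|^s/s$ is a multiple of $\int|\langle\theta,x\rangle|^s\,d\theta$, taken over the unit sphere. The Riemann sums converge in $C^2$ on bounded sets, and they define norms of subspaces of $\ell_s^N$. If $q>2$, take these sums with $s=q$ as the functions $F_j$. If $r>2$, take the conjugates of the sums with $s=r$. The Hessians of these sums are eventually positive definite off the origin, so their conjugates are $C^2$ there.

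Now let $r=2$. Then $Z^*$ contains a plane $Y$ whose norm is not Euclidean. For independent, centered, nondegenerate Gaussian vectors $G_1,G_2$ in $Y$, put

$$\Phi(\rho)=\tfrac12\mathbb E\|\sqrt{\rho_1}\,G_1+\sqrt{\rho_2}\,G_2\|^2.$$

The vector inside the norm has nondegenerate covariance when $\rho\ne0$, so $\Phi$ is smooth there. Let $H_\rho$ be the Hessian at $z=0$ of $\frac12\mathbb E\|\sqrt{\rho_1}G_1+\sqrt{\rho_2}G_2+z\|^2$. This function is a Gaussian smoothing of a strictly convex function, so $H_\rho$ is positive definite. The heat equation gives $\mu_i(\rho)=\mathbb EH_\rho(G_i,G_i)>0$.

The form $H=H_{(1,0)}$ depends only on $G_1$. Choose $x\in Y$ with $H(x,x)\ne\|x\|^2$, and take $G_2$ close in $L^2$ to $x$ times a standard normal variable. Then

$$\mu_2(1,0)=\mathbb EH(G_2,G_2)\ne\mathbb E\|G_2\|^2=\mu_2(0,1).$$

Since $\mu_2$ is continuous and homogeneous of degree zero, (i) follows.

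If the $G_{ik}$ are independent copies of $G_i$, then $F(y)=\frac12\mathbb E\|\sum_{i,k}y_{ik}G_{ik}\|^2$, which is strictly convex. Replacing the $G_{ik}$ by simple random vectors, we approximate $F$ by functions $\widehat F_j$ coming from subspaces of $\ell_2^N(Z^*)$. The function $\widehat F_j^*+|\cdot|^2/(2j)$ comes from a subquotient of $\ell_2^{N+n_1+n_2}(Z)$. Its conjugate $F_j$ has a Lipschitz gradient, and $F_j\to F$. $\square$

## 3 Cascades and their monotone mappings

Let $\mathcal H$ be an infinite dimensional Hilbert space. A *channel* is a finite dimensional subspace of $\mathcal H$. A *signal* is a bounded, square integrable function on $[0,\infty)$ with values in a channel, extended by zero to negative times. The *energy* of a signal $a$ in an interval $I$ is $\int_I|a|^2$.

**Definition 3.1** (Block). A *block* consists of a space $E=(\mathbb R^n,\|\cdot\|)$, a skew-symmetric matrix $S$, a linear map $B:\mathbb R^n\to\mathcal H$ and a vector $u_0\in E$ with $Bu_0=0$. Put $F=\|\cdot\|_*^q/q$ and $y_0=(\nabla F)^{-1}u_0$. We require that $\nabla F$ be locally Lipschitz off the origin and that $y_0\notin\operatorname{ran}S+\operatorname{ran}B^*$. The *cost* of the block is $F(y_0)+F(Su_0)$.

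An input signal $a$ determines the state $y$ and the output $\tilde a$ through

$$y'=-(S+\tfrac12B^*B)\nabla F(y)+B^*a,\qquad y(0)=y_0,\qquad\tilde a=a-B\nabla F(y). \tag{4}$$

The state never vanishes, and

$$2\,\frac d{dt}F(y)=|a|^2-|\tilde a|^2. \tag{5}$$

Hence (4) has a unique solution, this solution is global and bounded, and $\tilde a$ is a signal. A *cascade* is a sequence of blocks in which the first input $a_1$ is zero and the output of the $k$-th block is the next input $a_{k+1}$.

**Proposition 3.2** (The mapping of a cascade). *Consider a cascade with summable costs. On $X_0=(\bigoplus_kE_k)_{\ell_r}$ put*

$$(Au)_k=(S_k+\tfrac12B_k^*B_k)u_k+B_k^*\sum_{j<k}B_ju_j,$$

*the domain being the set of those $u$ for which $Au\in X_0^*$. Let $u_0=(u_{0,k})_k$.*

(i) *$A$ is linear and maximal monotone, and $u_0\in\operatorname{dom}A$.*

(ii) *The only solution of* (1)*, on any interval $[0,T]$, is $u=(\nabla F_k(y_k))_k$.*

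(iii) *The functions $N_n=2\sum_{k\le n}F_k(y_k)$ satisfy $N_n'=-|a_{n+1}|^2$ and increase to $(2/q)\|u\|^r$.*

(iv) *$(\operatorname{Res}_{(t/n)A})^nu_0$ converges weakly to $u(t)$ for each $t>0$.*

*Proof.* For each $n$,

$$\sum_{k\le n}\langle(Au)_k,u_k\rangle=\tfrac12\Big|\sum_{k\le n}B_ku_k\Big|^2\ge0. \tag{6}$$

Thus $A$ is monotone. Given $\xi\in X_0^*$, solve $\nabla f(u)+Au=\xi$ one component at a time. This is possible because each diagonal map is continuous, monotone and coercive. By (6), every truncation of $u$ has norm at most $\|\xi\|_*^{1/(r-1)}$, so $u\in\operatorname{dom}A$. Hence $\nabla f+A$ is onto and $A$ is maximal. Since $B_ku_{0,k}=0$, we have $(Au_0)_k=S_ku_{0,k}$, and the summability of the costs proves (i).

The components of (3) are the integrated equations (4), which gives uniqueness. Summing (5) gives (iii). It also shows that the function in (ii) is bounded in $X_0$, and therefore satisfies (3).

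The first $k$ components of the resolvent iterates form the implicit Euler scheme for the first $k$ blocks. The iterates are bounded by (6), so the interpolants of these components are uniformly Lipschitz. The Arzelà–Ascoli theorem and uniqueness show that each component converges, which proves (iv). $\square$

## 4 Delay lines

We next introduce systems which can be analyzed explicitly, and show that blocks approximate them.

**Definition 4.1** (Cell). A *cell* consists of two orthogonal channels $V_1,V_2$, possibly trivial, two *lengths* $L_1,L_2>0$, a *bias* $\beta\in(0,\infty)^2$ and a function $w\in C_c^\infty((-L_1,0);V_1)$. If $w\ne0$, we require that $\dim V_1=1$ and call the cell a *source*.

Let the input signal $a$ have components $a_i$ in $V_i$. Set $\alpha_1=w$ and $\alpha_2=0$ on $(-\infty,0)$, and for $t\ge0$ let

$$\sigma_i(t)=\int_0^t\mu_i(\rho),\qquad\alpha_i(\sigma_i(t))=\frac{a_i(t)}{\sigma_i'(t)},\qquad\rho_i(t)=\beta_i+\int_{\sigma_i(t)-L_i}^{\sigma_i(t)}|\alpha_i|^2. \tag{7}$$

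The output has components $\tilde a_i(t)=\sigma_i'(t)\alpha_i(\sigma_i(t)-L_i)$ in $V_i$, and agrees with $a$ on $(V_1\oplus V_2)^\perp$. The *cost* of the cell is

$$\Phi(\rho(0))+\Phi\big(\mu_1(\rho(0))^2\|w'\|_2^2,\,0\big).$$

Thus each $a_i$ travels along a line of length $L_i$, at a speed which depends on what both lines contain. Differentiation gives

$$2\,\frac d{dt}\Phi(\rho)=|a|^2-|\tilde a|^2, \tag{8}$$

so $\rho$ stays in a compact subset of $(0,\infty)^2$.

On an interval where $\sigma_i$ increases by less than $L_i$, the integral $\int_{-\infty}^{\sigma_i-L_i}|\alpha_i|^2$ is a known Lipschitz function of $\sigma_i$. There (7) is a Carathéodory system, with locally Lipschitz right-hand side, for $\sigma_i$ and $\int_0^t|a_i|^2/\mu_i(\rho)$. Consequently (7) has a unique global solution, and $\tilde a$ is a signal.

**Lemma 4.2** (Approximation by blocks). *Let a cell transform $a$ into $\tilde a$, and let signals $a^k$ converge to $a$ in $L^2_{\rm loc}[0,\infty)$. There are blocks, whose spaces are subquotients of spaces $\ell_r^N(Z)$, which transform $a^k$ into signals converging to $\tilde a$ in $L^2_{\rm loc}[0,\infty)$. Their values $F(y_0)$ tend to $\Phi(\rho(0))$, and the upper limit of their costs is at most the cost of the cell.*

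*Proof.* We use the Laguerre approximation of a delay (see [13]). Given a channel $V$ and a length $L$, put $n=2k$ and $b=(4n/L)^{1/2}$, and consider the linear system

$$Y_j'=-\tfrac12b^2Y_j-b^2\sum_{l<j}Y_l+b\alpha,\quad1\le j\le n,\qquad U_k\alpha=\alpha-b\sum_jY_j,$$

at rest at $-\infty$. It can be written as $Y'=-(S+\frac12B^*B)Y+B^*\alpha$, with $BY=b\sum_jY_j$ and $S$ skew-symmetric. Hence

$$|Y(\sigma)|^2=\int_{-\infty}^\sigma\big(|\alpha|^2-|U_k\alpha|^2\big). \tag{9}$$

The Fourier multiplier of $U_k$ is $\big((2n-i\omega L)/(2n+i\omega L)\big)^n$. It has modulus one and tends to $e^{-i\omega L}$. Thus the $U_k$ are isometries of $L^2(\mathbb R;V)$ which converge strongly to translation by $L$. For $\alpha\in C_c^\infty$ the convergence is also pointwise.

Take one such system for each line, and append a coordinate on which $S$ and $B$ vanish, with initial value $\sqrt{\beta_i}$. Let $F(y_1,y_2)=\Phi(|y_1|^2,|y_2|^2)$. If $w=0$, start from $Y_1=Y_2=0$.

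For a source, fix $v\in C_c^\infty((-\infty,0);V_1)$ with $v(-L_1)\ne0$. For large $k$ there are scalars $c_k\to0$ such that $w^k=w+c_kv$ satisfies $(U_kw^k)(0)=0$. Let $Y_1(0)$ be the state produced by $w^k$. Then $BY_1(0)=0$, and (9), applied to derivatives, gives $|SY_1(0)|\le\|(w^k)'\|_2$. In both cases we have defined a block.

Since $\nabla F(y)=(\mu_1y_1,\mu_2y_2)$, the state of this block is $y_i(t)=(\sqrt{\beta_i},Y_i(\sigma_i^k(t)))$. Here $\rho_i^k=|y_i|^2$, and $\sigma_i^k$ and the input $\alpha_i^k$ of the linear system obey the first two equations in (7).

Fix $T$ and cut off all inputs after time $T$. By (5), the speeds $\mu_i(\rho^k)$ lie between two positive constants. By (9), the functions $\rho^k$ have uniformly bounded variation. Helly's theorem gives a subsequence along which $\rho^k$ converges pointwise, and hence $\sigma^k$ converges uniformly, on $[0,T]$. The identities

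$$\int_0^{\sigma_i^k(t)}\alpha_i^k=\int_0^ta_i^k,\qquad\int_0^\infty|\alpha_i^k|^2=\int_0^T\frac{|a_i^k|^2}{\mu_i(\rho^k)}$$

show that $\alpha_i^k$ converges weakly and that its norm converges to the norm of the limit. It therefore converges strongly. By (9), the limits solve (7), so by uniqueness no subsequence is needed.

The primitives of the outputs $\tilde a_i^k$ converge to that of $\tilde a_i$. Moreover,

$$\int_0^T\frac{|\tilde a_i^k|^2}{\mu_i(\rho^k)}=\int_0^{\sigma_i^k(T)}|U_k\alpha_i^k|^2\longrightarrow\int_0^T\frac{|\tilde a_i|^2}{\mu_i(\rho)}.$$

Thus $\tilde a^k\to\tilde a$ in $L^2(0,T)$. The assertions about costs follow from $\rho^k(0)\to\rho(0)$ and the bound on $SY_1(0)$.

Finally, fix $k$ and replace $F$ by the functions $F_j$ of Lemma 2.3(ii), keeping $S$, $B$ and $u_0$. The gradients of $F_j$ and of $F_j^*$ converge locally uniformly [19, Theorem 25.7]. For large $j$ we again have a block, and its cost and initial state converge as $j\to\infty$. By uniqueness for the limiting equation, its state and output converge locally uniformly. A diagonal choice completes the proof. $\square$

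A *network* is a finite sequence of cells, each fed by the output of its predecessor. Its cost is the sum of their costs. Applying Lemma 4.2 to the cells in turn, we can approximate any network by finitely many blocks.

A *pulse starting at $\tau$, of duration $\eta$,* is a signal which vanishes outside $[\tau,\tau+\eta]$. We shall use three elementary operations.

*Splitting.* Let $a$ lie in $V$, and let $\iota$ be an isometry of $V$ onto an unused channel. The channels $\{v\cos\theta+\iota v\sin\theta\}$ and $\{v\sin\theta-\iota v\cos\theta\}$ are orthogonal, and the components of $a$ in them are copies of $a\cos\theta$ and $a\sin\theta$. So a signal can be divided in any proportion at no cost.

*Scaling.* For $\lambda,d>0$, equations (7) are preserved when $\rho(t)$ is replaced by $\lambda^{2/q}\rho(t/d)$, the signals by $(\lambda/d)^{1/2}a(t/d)$, and the lengths by $\lambda^{1-2/q}dL_i$, with the corresponding changes in $\beta$ and $w$. The two terms of the cost are multiplied by $\lambda$ and $\lambda d^{-q}$, respectively.

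*Emission.* A source with zero input emits a pulse, whose starting time can be given any positive value by changing $L_1$. If $w$ is normalized so that the pulse has energy $1$, then $2\Phi(\rho(0))=1+2\Phi(\beta)$. By scaling, a pulse of energy $\lambda$ and duration $d\le1$ can be emitted at any positive time, at a cost of at most $C\lambda d^{-q}$.

Consider now a cell with $w=0$ and $\beta_i\le1$, whose two lines receive energy at most $4$ in total. By (8), $\rho_1+\rho_2\le R$, where $R$ depends only on $\Phi$. Let $m$ and $M$ be the least and greatest values of $\mu_1,\mu_2$ on $\{\rho\ge\beta:\rho_1+\rho_2\le R\}$, and put $\chi=M/m$. These three numbers depend on $\beta$.

Whatever enters line $i$ stays there for a time between $L_i/M$ and $L_i/m$. We call $\int_{\sigma_i(I)}|\alpha_i|^2$ the *content* of the portion which enters during an interval $I$. Thus $\rho_i-\beta_i$ is the content of the line, and an amount $dp$ of content which enters or leaves at time $t$ carries energy $\mu_i(\rho(t))\,dp$.

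**Lemma 4.3** (Properties of cells). *The following assertions hold for these cells.*

(i) *There are increasing homeomorphisms $\omega_\pm$ of $[0,\infty)$, independent of the bias and the lengths, with the following property. If a portion of content $P$ lies entirely in a line at some moment, then its energies on entry and on exit belong to $[\omega_-(P),\omega_+(P)]$.*

(ii) *Given a pulse starting at $\tau$, of duration $\eta$, and given $\tau'\ge\tau+\eta$, a cell of any prescribed bias, with $V_2=\{0\}$ and lengths at most $M(\tau'-\tau)$, turns it into a pulse of the same energy starting at $\tau'$, of duration $\chi\eta$.*

(iii) *Let $L_1,L_2\le m\Delta$, $s\le t$ and $\theta>0$. The energy of the output in $[s,t+\lceil4\chi/\theta\rceil\Delta]$ is at least the energy of the input in $[s,t]$ minus $\theta$.*

*Proof.* (i) Let $p$ be the content of the part of the portion which is in the line. It increases from $0$ to $P$ and then decreases to $0$, and $p\le\rho_1+\rho_2\le R$. Put $\kappa=q/2-1>-1$. By homogeneity,

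$$c\min\{p^\kappa,R^\kappa\}\le\mu_i(\rho)\le C\max\{p^\kappa,R^\kappa\},$$

with positive constants depending only on $\Phi$. Integrate with respect to $p$.

(ii) First take $L_1$ so large that nothing leaves before $\tau'$. Then replace it by $\sigma_1(\tau')-\sigma_1(\tau)$, which does not change the solution up to time $\tau'$. The pulse occupies a length of at most $M\eta$, and so leaves within time $\chi\eta$. Afterwards $\rho=\beta$, and (8) shows that no energy is lost.

(iii) Of the $\lceil4\chi/\theta\rceil$ consecutive intervals of length $\Delta$ following $t$, one brings energy at most $\theta/\chi$ into the lines. At its right endpoint their total content is at most $\theta/M$, so $2\Phi(\rho)\le2\Phi(\beta)+\theta$. Now use (8) and $\Phi(\rho(s))\ge\Phi(\beta)$. $\square$

## 5 Compression of pulses

A pulse gains energy if it enters a line when the speed is low and leaves when the speed is high. The signal in the other line produces this change of speed.

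**Lemma 5.1** (Amplification). *For each $\varepsilon>0$ there are $e_0\in(0,1]$ and arbitrarily small biases $\beta$, each with a number $\delta>0$, such that the following holds.*

*Let $d>0$, $0\le s_-\le s-d$ and $s_+\ge s+2d$. Let $a_1$ be a signal of energy at most $3$, with energy at least $\varepsilon$ in $[s,s+d]$ and at most $\delta$ in each of the intervals $[s_\pm-2\chi d,s_\pm+d]$. Put*

$$(\tau,\tau')=\begin{cases}(s_-,\,s+d)&\text{if the sign in Lemma 2.3(i) is }+,\\(s+d,\,s_+)&\text{if it is }-.\end{cases}$$

*Let $a_2$ be a pulse in an orthogonal channel, starting at $\tau$, of duration $\eta\le d$ and energy $e\le e_0$. Then a cell with bias $\beta$, $w=0$, $L_1=2Md$ and $L_2\le M(\tau'-\tau)$ turns $a_2$ into a pulse starting at $\tau'$, of duration $\eta$ and energy at least $\Lambda e$.*

*Proof.* Put $P=\omega_+^{-1}(\varepsilon)$ and $e_0=\min\{1,\omega_-(P/2K)\}$. Take any $\beta_2\le\min\{1,P/2K\}$, and let $\beta_1=\beta_2/2K$ and $\delta=m\beta_1$. As in Lemma 4.3(ii), choose $L_2$ so that the beginning of the pulse leaves at $\tau'$.

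By Lemma 4.3(i), the pulse has content at most $P/2K$. Hence $K\rho_2\le P$ at all times. Whatever enters the first line stays there for a time between $2d$ and $2\chi d$. It follows that $\rho_1\ge P$ on $[s+d,s+2d]$, whereas on $[s_\pm,s_\pm+d]$ we have

$$\rho_1\le\beta_1+\delta/m=\beta_2/K\le\rho_2/K.$$

By Lemma 2.3(i), every value of $\mu_2(\rho)$ on $[\tau',\tau'+d]$ is at least $\Lambda$ times every value on $[\tau,\tau+d]$. The pulse therefore leaves within time $\eta/\Lambda$, and each part of its content carries out at least $\Lambda$ times the energy it carried in. $\square$

Direct emission of a short pulse is expensive. The next lemma removes this expense, which will allow us to keep $u_0$ in $\operatorname{dom}A$.

**Lemma 5.2** (Short pulses at bounded cost). *There is a constant $C_0$ such that, for all $e,\eta>0$, some network with zero input and cost at most $C_0e$ produces, in one channel, a pulse of energy $e$ supported in a subinterval of $[0,1]$ of length at most $\eta$.*

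*Proof.* Fix $e_0$ and $\beta$ as in Lemma 5.1 for $\varepsilon=1$. By scaling we may assume that $e=e_0$. Put $d_j=cj^{-2}$, where $(2\chi+1)\sum_jd_j<1/2$, and choose $N$ with $d_N\le\eta$. Let a source emit a pulse starting at $1/2$, of duration $d_N$ and energy $\Lambda^{-N}e_0$.

We perform steps $j=N,N-1,\dots,1$. Before step $j$ we have a pulse of duration $d_N$ and energy $\Lambda^{-j}e_0$, starting at some $\tau\ge1/2$. Using the sign from Lemma 2.3(i), put

$$s=\tau\pm d_j,\qquad s_-=s-d_j,\qquad s_+=s+(2\chi+1)d_j.$$

Let a new source emit, in an unused channel, a pulse of energy $\Lambda^{-j}$ supported in $[s,s+d_j]$. Apply Lemma 5.1, scaled by $\Lambda^{-j}$. The starting time of our pulse increases by at most $2\chi d_j$, its duration does not increase, and after splitting its energy is exactly $\Lambda^{-j+1}e_0$.

The final pulse has the required properties. The total cost is at most $C\sum_{j\ge1}\Lambda^{-j}(1+d_j^{-q})$, which is finite and independent of $N$. $\square$

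In the following proposition the constant $\Gamma$ depends neither on the shape of the signal nor on $\eta$.

**Proposition 5.3** (Compression). *For each $\varepsilon\in(0,1)$ there is $\Gamma(\varepsilon)\ge1$ with the following property. Let a signal have total energy at most $2$, and energy $e$ in $[s,s+d]$, where $s\ge1$ and $d>0$. For every $\eta>0$, some network of cost at most $\varepsilon$ turns it into a signal with energy at least $e-2\varepsilon$ in an interval $[s',s'+\eta]$, where $s\le s'\le s+\Gamma(\varepsilon)d$.*

*Proof.* Put $\varepsilon'=\omega_-(\omega_+^{-1}(\varepsilon))$. Take $e_0$ from Lemma 5.1 for $\varepsilon'$, and decrease it so that $C_0e_0\le\varepsilon/2$. Let

$$J=\Big\lceil\frac2{(\Lambda-1)e_0}\Big\rceil,\qquad\theta=\frac\varepsilon{3J}.$$

Choose the bias in Lemma 5.1 so that $(4J+2)\Phi(\beta)\le\varepsilon/2$. This determines $m$, $M$, $\chi$ and $\delta$. All these numbers depend only on $\varepsilon$. Fix $\eta_0>0$ with $\chi^{J+2}\eta_0\le\min\{\eta,d\}$.

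Call the component in the channel of the given signal the *main signal*. Using Lemma 5.2 in unused channels, and then Lemma 4.3(ii), create a pulse starting at $s$, of energy $e_0$ and duration $\chi\eta_0$. The other outputs of the network in Lemma 5.2 play no further role.

We construct successive rounds so that, after $j$ rounds, the following assertions hold with $d_j=C^jd$, where $C\geq1$ depends only on $\varepsilon$.

(a) There are $j+1$ pulses in orthogonal channels. Each is supported in a subinterval of $[s,s+d_j]$ of length at most $\chi^{j+1}\eta_0$. One has energy $e_0$, and each of the others has energy at least $(\Lambda-1)e_0$.

(b) The main signal and these pulses together have total energy at most $3$, and energy at least $e-3j\theta$ in $[s,s+d_j]$.

Both hold for $j=0$. We stop as soon as the pulses have total energy at least $e-2\varepsilon$. By (a), this occurs for some $j\le J$. If we have not stopped, then (b) shows that the main signal has energy at least $\varepsilon$ in $[s,s+d_j]$. The next round consists of three cells with bias $\beta$.

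Put $\hat d=\chi d_j$, $n=\lceil3/\delta\rceil$ and $\Delta=d_j+n(2\chi+1)\hat d$. The first cell sends the main signal through a line of length $M\Delta$. The portion which enters during $[s,s+d_j]$ lies entirely in the line at time $s+d_j$. It leaves during an interval $[\hat s,\hat s+\hat d]$, where $s+\Delta\le\hat s\le s+\chi\Delta$. By Lemma 4.3(i), it carries out energy at least $\varepsilon'$.

There are $n$ disjoint intervals of length $(2\chi+1)\hat d$ between $s+d_j$ and $\hat s$. The delayed main signal has energy at most $\delta$ in one of them, and also in one of the first $n$ such intervals following $\hat s+\hat d$. It therefore satisfies the hypotheses of Lemma 5.1, with $\hat s,\hat d,\varepsilon'$ in place of $s,d,\varepsilon$ and with $\tau\ge s+d_j$.

The second cell delays the pulse of energy $e_0$ so that it starts at $\tau$. Its duration is then at most $\chi^{j+2}\eta_0\le\hat d$. The third cell amplifies it by Lemma 5.1. We split the result into a pulse of energy $e_0$ and a pulse of energy at least $(\Lambda-1)e_0$.

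The lengths in these three cells, and the number $\tau'+\hat d-s$, are bounded by $d_j$ times a constant depending only on $\varepsilon$. Three applications of Lemma 4.3(iii) now give (a) and (b) for $j+1$, provided that $C$ is large enough. The upper bound in (b) persists because, by (8), a cell with $w=0$ does not increase the total energy.

Once we have stopped, delay each pulse so that it starts at $s'=s+d_j$. All the pulses then lie in $[s',s'+\eta]$, and their energies are unchanged. Besides the network of Lemma 5.2, we have used at most $4J+2$ cells, each of cost $\Phi(\beta)$. The assertion follows with $\Gamma(\varepsilon)=C^J$. $\square$

## 6 Discontinuous trajectories

### 6.1 Powers of the norm

**Theorem 6.1** (Failure of Kōmura's theorem). *Let $1<r<\infty$, let $X$ be reflexive, smooth and strictly convex, and let $f=\|\cdot\|^r/r$. Assume that $X$ has a subquotient of the form $\ell_r(Z)$ which is not a Hilbert space. For each $\varepsilon\in(0,1)$ there are a linear maximal monotone mapping $A:X\to2^{X^*}$ and a unit vector $u_0\in\operatorname{dom}A$ with the following properties.*

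(i) *Problem* (1) *has exactly one solution $u$ on each interval $[0,T]$.*

(ii) *Whenever the limit in* (2) *exists in norm, it equals $u(t)$.*

(iii) *$\|u(t)\|\ge1-\varepsilon$ for $t<1$, and $\|u(t)\|\le\varepsilon$ for $t>1$.*

*There is also such a pair $(A,u_0)$, satisfying* (i) *and* (ii)*, for which $\|u\|$ has a jump at every positive rational time.*

*Proof.* Let $\epsilon\in(0,1/10)$ and $\epsilon_n=2^{-n}\epsilon$. Choose $d_n\in(0,1]$ with $\sum_n\Gamma(\epsilon_n)d_n<\infty$. Take a source with small bias which emits energy $1$ in $[1,1+d_1]$. Lemma 4.2 replaces it by a block with $2F(y_0)\le1+2\epsilon$, whose output has energy at least $1-\epsilon$ in that interval. This is the first stage of our cascade, and we put $s_1=1$.

Suppose that the output of stage $n$ has energy $e_n$ in $[s_n,s_n+d_n]$. Apply Proposition 5.3 to this output, with $\epsilon_n$ and $\eta=d_{n+1}$. Approximate the resulting network by blocks of total cost at most $2\epsilon_n$, so closely that their output has energy $e_{n+1}\ge e_n-3\epsilon_n$ in $[s_{n+1},s_{n+1}+d_{n+1}]$. Here

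$$s_n\le s_{n+1}\le s_n+\Gamma(\epsilon_n)d_n.$$

These blocks form stage $n+1$. The sum of the numbers $2F(y_0)$ never exceeds $1+6\epsilon$. By (5), all outputs have total energy at most $2$, so the construction can always be continued. We have $e_n\ge1-4\epsilon$ and $d_n\to0$, and $s_n$ converges to a finite limit $t_*$.

The costs are summable, so Proposition 3.2 applies. Let $\mathcal N_n$ be the function in its part (iii) which corresponds to the first $n$ stages. It is nonincreasing, takes values in $[0,1+6\epsilon]$, and decreases by $e_n$ on $[s_n,s_n+d_n]$. Hence

$$\mathcal N_n(s_n)\ge1-4\epsilon,\qquad\mathcal N_n(s_n+d_n)\le10\epsilon. \tag{10}$$

Letting $n\to\infty$, we find that $(2/q)\|u(t)\|^r$ lies in $[1-4\epsilon,1+6\epsilon]$ for $t<t_*$, and is at most $10\epsilon$ for $t>t_*$.

For $\lambda,k>0$, put $c=k\lambda^{r-2}$ and replace each triple $(S,B,u_0)$ by $(cS,\sqrt c\,B,\lambda u_0)$. The solution becomes $\lambda u(kt)$, and the costs are multiplied by at most $\lambda^r(1+k^q)$. For small $\epsilon$, such a rescaling gives (iii).

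For the last assertion, enumerate the positive rationals as $t_j$. Take rescaled copies of the cascade with jumps at $t_j$, with amplitudes so small that the total cost is finite. Place them in mutually orthogonal subspaces of $\mathcal H$, and arrange all their blocks in one sequence, keeping the order within each copy. The copies do not interact. Thus $\|u\|^r$ is a sum of nonincreasing functions, the $j$-th of which jumps at $t_j$. Normalize $u_0$ once more.

In both cases $X_0$ is a subquotient of $\ell_r(Z)$, and hence of $X$. Lemma 2.2 transfers the mapping and its unique solution $x$ to $X$, preserving the norm of the solution.

It remains to prove (ii). Put $x_n=(\operatorname{Res}_{(t/n)A_0})^nx_0$, and suppose that $\Theta x_n\to v$. Then $x_n\to Qv$, so $Qv=x(t)$ by Proposition 3.2(iv). Since $\|v\|=\lim\|x_n\|=\|Qv\|$, we conclude that $v=\Theta x(t)$. $\square$

**Corollary 6.2** (Characterization of Hilbert spaces). *Let $1<r<\infty$ and let $L^r(\nu)$ be infinite dimensional. Let $Z\ne\{0\}$ be reflexive, smooth and strictly convex. For $X=L^r(\nu;Z)$ and $f=\|\cdot\|^r/r$, the following statements are equivalent.*

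(i) *$r=2$ and $Z$ is a Hilbert space.*

(ii) *For every maximal monotone $A$ and every $u_0\in\operatorname{dom}A$, the limit in* (2) *exists in norm and is continuous on some interval $(0,T]$.*

(iii) *For every linear maximal monotone $A$ and every $u_0\in\operatorname{dom}A$, problem* (1) *has a continuous solution on some interval $[0,T]$ with $T>0$.*

*Proof.* If (i) holds, then (ii) and (iii) follow from [8, 11]. Otherwise $X$ contains an isometric copy of $\ell_r(Z)$, which is not a Hilbert space. The last assertion of Theorem 6.1 then contradicts both (ii) and (iii). $\square$

**Remark 6.3** (Other exponents). The mappings in Theorem 6.1 also have a unique, discontinuous solution for $f=\|\cdot\|^s/s$, for every $s\in(1,\infty)$. This includes the normalized duality mapping. Indeed, Lemma 2.2 holds for every exponent. In the dual variable $\xi$, changing the exponent multiplies the right-hand sides of all the cascade equations by $\|\xi\|_*^{s/(s-1)-q}$. Any solution is bounded, and the conserved nonzero coordinate of the first block keeps it away from zero. The solutions of the two problems therefore correspond under a bi-Lipschitz change of time. $\diamond$

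**Example 6.4.** For $p\in(1,\infty)\setminus\{2\}$, Theorem 6.1 applies to all infinite dimensional $L^p$ spaces, to the Schatten class $S_p$ and to the Sobolev spaces $W^{k,p}(\Omega)$ with their usual norms, since each contains $\ell_p$ isometrically. For $X=\ell_p$ with $p<2$, the space $X_0$ is a quotient of $X$, so $A$ is single-valued and densely defined. Taking $r=2$ and a nearly Euclidean plane $Z$, we obtain examples for renormings of Hilbert space which are arbitrarily close to the original norm.

### 6.2 General Legendre functions

In Hilbert space, solutions satisfy $\|u(t)-u(s)\|\le|t-s|\,\|Au_0\|$. We finish by showing that in many spaces no other choice of $f$ restores an estimate of this kind. We use the following stabilization theorem [18] (see also [16]). Given $1\le q<\infty$, $k\in\mathbb N$ and $\varepsilon>0$, there is $n$ such that every $1$-Lipschitz function on the unit sphere of $\ell_q^n$ has oscillation less than $\varepsilon$ on the unit sphere of some subspace isometric to $\ell_q^k$.

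**Theorem 6.5** (No a priori modulus of continuity). *Let $X$ be reflexive. Assume that, for some $q\in(1,\infty)\setminus\{2\}$, every $\ell_q^n$ embeds in $X^*$ with distortion arbitrarily close to $1$. Let $f:X\to\mathbb R$ be Legendre and cofinite, with $f^*$ totally convex and $\nabla f^*$ uniformly continuous on bounded sets.*

*Then there is $C>0$ with the following property. For each $\eta>0$ there are a bounded linear monotone operator $A$ of finite rank and a vector $u_0$, with $\|u_0\|+\|Au_0\|_*\le C$, such that* (1) *has global strong solutions, and each of them satisfies*

$$\|\nabla f(u(t))-\nabla f(u(s))\|_*\ge\tfrac14$$

*for some $s,t\in[0,C]$ with $|t-s|\le\eta$.*

*Proof.* Carry out the first construction in the proof of Theorem 6.1 with $r=q/(q-1)$, omitting the last step of the proof of Lemma 4.2. All the blocks are then Euclidean. The dual state of the first $n$ stages lies in a finite $\ell_q$-sum $Y_n$ of Euclidean spaces. It is the unique solution of $y'=-A_n\nabla F(y)$ with its initial value, where $F=\|\cdot\|^q/q$. By (10), for small $\epsilon$ and after a rescaling, we have

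$$\|y(0)\|\le1,\qquad\|y(s_n)\|\ge\tfrac34,\qquad\|y(s_n+d_n)\|\le\tfrac14.$$

The numbers $s_n$ and $\|y'(0)\|$ are bounded independently of $n$.

Put $\xi_*=\nabla f(0)$ and $g(\xi)=f^*(\xi_*+\xi)-f^*(\xi_*)$. This function is Lipschitz on bounded sets. By total convexity, it has a positive infimum on each sphere about the origin. Fix $n$. The space $Y_n$ embeds in spaces $\ell_q^k$ with distortion tending to $1$. Apply the stabilization theorem to $g$ on copies of $\ell_q^N$ in $X^*$, successively on the spheres whose radii belong to a fine finite net of $[0,2]$. After passing to a subsequence, we obtain linear maps $T_j:Y_n\to X^*$ with $\|T_jy\|_*\to\|y\|$ and

$$g(T_jy)\longrightarrow\gamma(\|y\|)\quad\text{uniformly for }\|y\|\le2.$$

The gradients of $g\circ T_j$ are equicontinuous, so they converge uniformly as well. The function $\gamma$ is convex, vanishes only at $0$, and has derivative on $[1/3,1]$ between two positive constants independent of $n$.

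Let $A=T_jA_nT_j^*$ and $u_0=\nabla f^*(\xi_*+T_jy(0))$. For large $j$, the quantity $\|u_0\|+\|Au_0\|_*$ is bounded independently of $n$. The solutions of (1) are given by $\nabla f(u)=\xi_*+T_jz$, where

$$z'=-A_n\nabla(g\circ T_j)(z),\qquad z(0)=y(0).$$

They exist by Peano's theorem. Since $g(T_jz)$ is nonincreasing, they are global and satisfy $\|z\|<2$ for large $j$.

As $j\to\infty$, any sequence of these solutions has a subsequence converging locally uniformly to a solution of

$$z'=-\gamma'(\|z\|)\,\|z\|^{1-q}A_n\nabla F(z).$$

By uniqueness for the cascade, this limit is a time change of $y$. Its norm passes from $2/3$ to $1/3$ within time $C'd_n$ and before time $C'$, where $C'$ is independent of $n$. Choose $n$ with $C'd_n\le\eta$, and then take $j$ sufficiently large. $\square$

**Remark 6.6.** By the Maurey–Pisier theorem [17], a superreflexive space satisfies the geometric hypothesis of Theorem 6.5 unless its dual has every type below $2$ and every cotype above $2$. In particular, the hypothesis holds for every renorming of an infinite dimensional $L^p$ space with $p\in(1,\infty)\setminus\{2\}$. Theorem 6.5 gives arbitrarily fast transitions, not a jump. We do not know whether a jump can occur in every infinite dimensional, uniformly convex and uniformly smooth space which is not a Hilbert space. $\diamond$
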